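\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newcommand{\head}[1]{\par\vspace{0.1cm}\noindent\textbf{#1}:}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}
\title{Market Power in Convex Hull Pricing:\\ A Proof by One Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uplift payments are computed from bids, so a generator may profit from misreporting its costs under convex hull pricing. For generators of equal capacity, Sun and Wu state that the maximal profit equals the cost that the generator's presence saves the system. In this letter, we prove this identity by swapping the outputs of two generators. The identity needs the start up cost to be part of the strategic bid. If only the variable cost can be misreported, as the original paper stipulates, it is false in general. For that model we give a counterexample and the exact replacement formula.
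\end{abstract}

\section{Introduction}

When generators have start up costs, a uniform price may be unable to support the efficient dispatch. Convex hull pricing (CHP) compensates the generators through uplift payments, and selects the price that makes their total smallest \cite{HR,GHP}. Sun and Wu \cite{SW} studied manipulation of this scheme under equal capacities. Their main theorem equates a generator's maximal profit with its Vickrey--Clarke--Groves (VCG) rent.

However, their argument treats three output levels separately, and the only case written out has a gap. The same identity is known for core-selecting auctions, from Day and Milgrom \cite{DM} and, in electricity markets, from Karaca and Kamgarpour \cite[Lemma 2]{KK}. To apply it, one must first show that CHP satisfies a core inequality for every coalition. We borrow the outline of those proofs: bound the reported profit by the reported cost saving, then approach the bound with a constant markup, a strategy that goes back to \cite{BW}. Our contribution is that one swap gives the bound for CHP. It needs no cases on the generator's output or rank, no coalitions, and no outside results.

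Section \ref{sec:2} sets up the model. Section \ref{sec:3} states the identity and settles the restriction to variable cost bids. Section \ref{sec:4} treats colluding pairs, and Section \ref{sec:5} concludes. The proofs are collected in the Appendix, where parts A and B form the whole proof of the main theorem.

\section{Convex Hull Pricing: The Model}
\label{sec:2}

There are $n$ generators of capacity $G$, with costs
\begin{equation}
f_k(z)=s_k\cdot I(z>0)+v_k z,\qquad s_k,v_k\ge 0,
\label{eq:cost}
\end{equation}
where $I$ is the indicator function. The load satisfies\footnote{If $(n-1)G<y\le nG$, every generator is indispensable. Its maximal profit and its rent are then both infinite.} $0<y\le(n-1)G$. A \emph{dispatch} is a vector $\bg\in[0,G]^n$ with sum $y$, and its cost is $C(\bg)=\sum_k f_k(g_k)$. Let $c(y)$ be the least cost of a dispatch, and let $c^A(y)$ be the least cost when the generators in $A$ are idle. An infeasible problem has cost $+\infty$.

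Put $m=\lceil y/G\rceil$ and $x=y-(m-1)G\in(0,G]$. We call a dispatch \emph{basic} if $m-1$ generators produce $G$, one more produces $x$, and the others are idle. As in \cite{SW}, the operator selects an optimal dispatch $\bg^*$ that is basic. Ties may be broken in any way.

At price $p$, generator $k$ could earn at most
\begin{equation}
\pi_k(p)=\max_{0\le z\le G}\{pz-f_k(z)\}.
\end{equation}
It receives $pg_k^*$ plus the uplift $\pi_k(p)-[pg_k^*-f_k(g_k^*)]$, for a total of $\pi_k(p)+f_k(g_k^*)$. The CHP price $p^*$ is the least price that minimizes the total uplift, and we write $\pi_k=\pi_k(p^*)$.

Let $f^{(m)}(G)$ be the $m$th smallest of the numbers $f_k(G)$. The following description of the market is also the starting point of \cite{SW}. We reprove it in the Appendix.

\head{Fact 1} For any costs of the form (\ref{eq:cost}):

1) $c(y)$ and every finite $c^A(y)$ are attained by basic dispatches;

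2) $p^*=f^{(m)}(G)/G$, and $\pi_k=\{f^{(m)}(G)-f_k(G)\}^+$.

\section{Strategic Bidding Analysis}
\label{sec:3}

Suppose generator $i$ bids a cost function $\tilde f_i$ of the form (\ref{eq:cost}), while $\tilde f_k=f_k$ for $k\ne i$. Tildes mark quantities computed from the bids, and $\tilde\bg$ is the selected dispatch. The true profit of generator $i$ is
\begin{equation}
\tilde P_i=\tilde\pi_i+\tilde f_i(\tilde g_i)-f_i(\tilde g_i)
=\tilde\pi_i+\tilde C(\tilde\bg)-C(\tilde\bg).
\label{eq:profit}
\end{equation}
Truthful bidding earns $P_i=\pi_i$. The maximal additional profit and the VCG rent are
\begin{equation}
M(i)\coloneqq\sup_{\tilde f_i}\tilde P_i-P_i,\qquad
R_i\coloneqq c^{\{i\}}(y)-c(y)\ge0 .
\end{equation}

\head{Theorem 1} $M(i)=c^{\{i\}}(y)-c(y)-P_i$. The supremum is approached by overstating the start up cost alone.
\vspace{0.1cm}

This is the formula of \cite[Theorem 1]{SW}. That paper, however, fixes $\tilde s_i=s_i$ and lets only $\tilde v_i$ vary. Write $M_v(i)$ for the maximal additional profit under this restriction. The formula does not hold for $M_v$.

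\head{Example} Let $n=3$, $G=2$, $y=3$, all $s_k=1$, and $(v_1,v_2,v_3)=(1,2,3)$. Then $c(y)=6$, $c^{\{1\}}(y)=9$ and $P_1=2$, so the formula predicts a gain of $1$. All basic dispatches have the same start up cost, so the operator follows the order of the variable cost bids. If $\tilde v_1<2$, generator 1 produces $2$ units, is paid $5$, and earns $2$. If $\tilde v_1\ge2$, then $\tilde\pi_1=0$ and it earns $(\tilde v_1-1)\tilde g_1$. This is at most $2$, because $\tilde g_1\le1$ for $\tilde v_1>2$ and $\tilde g_1=0$ for $\tilde v_1>3$. Hence $M_v(1)=0$.
\vspace{0.1cm}

The argument in \cite[Appendix C]{SW} compares running generator $i$ at $G$ only with shutting it down. As $\tilde v_i$ rises, the operator may first cut its output to $x$. This is the only obstruction. For $u\in\{0,x,G\}$, let
\begin{equation}
\rho(u)\coloneqq c^{\{i\}}(y)-c^{\{i\}}(y-u)-f_i(u)
\end{equation}
be the saving from running generator $i$ at level $u$.

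\head{Proposition 1} We have $M_v(i)=c^{\{i\}}(y)-c(y)-P_i$ unless
\begin{equation}
\tfrac{x}{G}\,\rho(G)<\rho(x)<\rho(G).
\label{eq:exc}
\end{equation}
If (\ref{eq:exc}) holds, then with $\tau=(\rho(G)-\rho(x))/(G-x)$,
\begin{equation}
M_v(i)=\max\{P_i,\ \rho(x),\ \tau G\}-P_i .
\label{eq:Mv}
\end{equation}

\head{Remark} Under (\ref{eq:exc}), both $\rho(x)$ and $\tau G$ are smaller than $\rho(G)=R_i$. So the statement of \cite{SW}, read literally, fails exactly when (\ref{eq:exc}) holds and $P_i<R_i$. Proposition 1 proves it in all other instances.

\section{Market Power of Colluding Pairs}
\label{sec:4}

Assume now that $y\le(n-2)G$. In \cite{SW}, the index $M(i\cup j)$ is described both as the maximal additional profit of the pair and as
\begin{equation}
c^{\{i,j\}}(y)-c(y)-P_i-P_j .
\label{eq:pair}
\end{equation}
These two quantities can differ.\footnote{Take $G=1$, $y=2$, all $s_k=0$, and $(v_1,\dots,v_4)=(0,0,1,2)$. Then $c^{\{1,2\}}(y)-c(y)=3$. Whatever generators 1 and 2 bid, a running generator is paid the price and an idle one is paid nothing. The price is at most $2$, and at most $1$ if both of them run. So the pair earns at most $2$.} Another swap gives the second theorem of \cite{SW} for both.

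\head{Theorem 2} For $i\ne j$,
\begin{equation}
M(i\cup j)\ge M(i)+M(j),
\end{equation}
whether $M(i\cup j)$ denotes (\ref{eq:pair}) or the pair's maximal additional profit over bids of the form (\ref{eq:cost}).
\vspace{0.1cm}

For (\ref{eq:pair}), this amounts to \cite[Lemma 3]{SW}. It is also an instance of Shapley's result that agents on the same side of an assignment problem are substitutes \cite{Sh}. We make no claim about the profit of a pair restricted to variable cost bids.

\section{Concluding Remarks}
\label{sec:5}

Under CHP with equal capacities, one swap shows that no bid earns more than the VCG rent, and a start up markup approaches that rent. Fixing the start up cost at its true value can strictly reduce market power, by an amount that Proposition 1 determines. The swap relies on equal capacities, so heterogeneous systems call for a different argument.

\section*{Appendix}

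\subsection{Proof of Fact 1}

1) Each $f_k$ is concave on $[0,G]$, so $C$ is minimized at a vertex of the feasible polytope. A vertex has at most one coordinate in $(0,G)$, and is therefore basic.

2) The convex function $pz-f_k(z)$ is largest at $z=0$ or $z=G$, so $\pi_k(p)=\{pG-f_k(G)\}^+$. The total uplift $\sum_k\pi_k(p)-py+c(y)$ is thus convex in $p$, with right derivative $G\cdot\#\{k:f_k(G)\le pG\}-y$. This is nonnegative exactly when $pG\ge f^{(m)}(G)$. \done

\subsection{Proof of Theorem 1}

\emph{No bid earns more than $R_i$.} Let $\bh$ be a basic dispatch attaining $c^{\{i\}}(y)$. Take $m-1$ generators that produce $G$ in $\bh$, together with generator $i$. Among these $m$ generators, let $k$ have the largest $\tilde f_k(G)$. This value is at least $\tilde f^{(m)}(G)$ and at least $\tilde f_i(G)$, so
\begin{equation}
\tilde\pi_i\le\tilde f_k(G)-\tilde f_i(G).
\label{eq:swap}
\end{equation}
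Swap the outputs of $i$ and $k$ in $\bh$, which changes nothing if $k=i$. The bid cost falls from $c^{\{i\}}(y)$ by the right side of (\ref{eq:swap}). Since $\tilde\bg$ minimizes the bid cost, $\tilde C(\tilde\bg)\le c^{\{i\}}(y)-\tilde\pi_i$. Also $C(\tilde\bg)\ge c(y)$, so (\ref{eq:profit}) gives $\tilde P_i\le R_i$.

\emph{The bound is approached.} If $R_i=0$, the truthful bid suffices, as $P_i\ge0$. Otherwise, add any $t\in(0,R_i)$ to the start up cost. The truthful dispatch now has bid cost at most $c(y)+t<c^{\{i\}}(y)$, so the operator does not leave $i$ idle. By (\ref{eq:profit}), $\tilde P_i=\tilde\pi_i+t\ge t$. Let $t\uparrow R_i$. \done

\subsection{Proof of Proposition 1}

By Fact 1, $R_i=\max_u\rho(u)$, where $u$ ranges over $\{0,x,G\}$ and $\rho(0)=0$. Under the bid $\tilde v_i=v_i+t$, the least bid cost with $g_i=u$ is $c^{\{i\}}(y)-\rho(u)+tu$. Hence
\begin{equation}
\tilde g_i\in\arg\max_u\{\rho(u)-tu\},\qquad
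\tilde P_i=\tilde\pi_i+t\tilde g_i .
\label{eq:resp}
\end{equation}

Suppose (\ref{eq:exc}) fails. By Theorem 1 we only need to approach $R_i$, and we may assume $R_i>0$. Put $w=x$ if $\rho(x)\ge\rho(G)$, and $w=G$ otherwise. Then $w$ maximizes both $\rho(u)$ and $\rho(u)/u$ over $\{x,G\}$. For $0<t<R_i/w$, the value $\rho(w)-tw=w(\rho(w)/w-t)$ is therefore positive, and exceeds $\rho(u)-tu$ at every level $u<w$. Thus $\tilde g_i\ge w$ and $\tilde P_i\ge tw$. Let $t\uparrow R_i/w$.

Suppose (\ref{eq:exc}) holds. Then $x<G$, $m\ge2$, $\rho(x)>0$ and $0<\tau G<\rho(G)$. By (\ref{eq:resp}), $\tilde g_i=G$ for $t<\tau$, and $\tilde g_i\ne G$ for $t>\tau$. The bids $t=0$, $t\uparrow\tau$ and $t\uparrow\rho(x)/x$ show that the supremum of $\tilde P_i$ is at least $P_i$, $\tau G$ and $\rho(x)$, respectively. For the last of these, $\rho(x)-tx>0$ forces $\tilde g_i\ge x$.

For the reverse inequality, let $a$ be the $(m-1)$th smallest of the $f_k(G)$ with $k\ne i$, and put $b=a-f_i(G)$. If $\tilde f_i(G)<a$, then $\tilde f^{(m)}(G)=a$. Otherwise $\tilde f^{(m)}(G)\le\tilde f_i(G)$. So $\tilde\pi_i=\{b-tG\}^+$, and in particular $b\le P_i$. If $\tilde g_i=G$, then $t\le\tau$ and
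\begin{equation}
\tilde P_i=\max\{b,tG\}\le\max\{P_i,\tau G\}.
\end{equation}
If $\tilde g_i\in\{0,x\}$, then $t\ge\tau>0$, and (\ref{eq:resp}) gives $t\tilde g_i\le\rho(\tilde g_i)\le\rho(x)$. Hence
\begin{equation}
\tilde P_i\le\max\{b,t\tilde g_i\}\le\max\{P_i,\rho(x)\}.
\end{equation}
This proves (\ref{eq:Mv}). \done

\subsection{Proof of Theorem 2}

By Theorem 1, the claim for (\ref{eq:pair}) reads
\begin{equation}
c(y)+c^{\{i,j\}}(y)\ge c^{\{i\}}(y)+c^{\{j\}}(y).
\label{eq:super}
\end{equation}
Let $\bg$ and $\bh$ be basic dispatches attaining the two costs on the left. If $i$ or $j$ is idle in $\bg$, these dispatches are feasible for the two problems on the right, in some order. Otherwise one of the two generators, say $i$, produces $G$ in $\bg$. Each dispatch runs exactly $m$ generators, so at least two generators run in $\bh$ and are idle in $\bg$. One of them, $k$, has $h_k=G$. Swap the outputs of $i$ and $k$ in both dispatches. Their total cost is unchanged, while $i$ is now idle in the first and $j$ is idle in the second. This proves (\ref{eq:super}).

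For the joint profit, fix $\theta\in(0,1)$, and let the pair add $\theta R_i$ and $\theta R_j$ to their start up costs. Let $A\subseteq\{i,j\}$ be the set of members left idle, and put $r=\sum_{k\in A}R_k\ge0$. By (\ref{eq:super}) and the definition of $R_k$, we have $C(\tilde\bg)\ge c^A(y)\ge c(y)+r$. Therefore
\begin{equation}
\begin{aligned}
c(y)+r+\theta(R_i+R_j-r)&\le\tilde C(\tilde\bg)\le\tilde C(\bg)\\
&\le c(y)+\theta(R_i+R_j).
\end{aligned}
\end{equation}
This forces $r=0$, so the pair collects both markups and earns at least $\theta(R_i+R_j)$. Let $\theta\uparrow1$ and subtract $P_i+P_j$. \done

\end{document}
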